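# The power of N in large deviations of vector functions on finite Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_N$ be the partial sums of a centered, nondegenerate vector-valued function on a finite irreducible aperiodic Markov chain. We show that, for all but finitely many attainable levels $\varepsilon$, the probability that $\|S_N\|\ge\varepsilon N$ has exact order $N^{-1/2}e^{-NR(\varepsilon)}$, where $R$ is the large deviation rate. In contrast with the Gaussian case, the power of $N$ does not depend on the dimension. This holds for every semialgebraic norm, with constants that may depend on everything except $N$. For the Euclidean norm in dimension $m\ge2$ we also find all orders that occur at exceptional levels, provided the most likely averages are interior to the set of attainable averages. There the power can come arbitrarily close to the Gaussian value $(m-2)/2$, but it cannot reach it. The main tool is Ax's functional transcendence theorem.

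## 1 Result

Consider a Markov chain $s_0,s_1,\dots$ on $n$ states, with transition matrix $P$, stationary distribution $\mu$ and arbitrary initial distribution $\mu^{(0)}$. Let $f$ map the states to $H=\mathbb R^m$, and put $S_N=\sum_{t=1}^Nf(s_t)$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm.

For reversible chains, Kargin (2005) bounded $\Pr\{|S_N|\ge\varepsilon N\}$ by a decaying exponential times a factor of order $N^{(m+1)/2}$. The factor comes from an integration over all directions in which the sum might deviate. For standard Gaussian summands all directions do contribute, and the true factor has order $N^{(m-2)/2}$. Can a finite chain also spread a large deviation over a continuum of directions? Which powers of $N$ can it produce?

Let $M$ be the convex hull of the averages of $f$ over the cycles of the transition graph. This polytope is the set of attainable long-run averages. We refer to the following conditions as **Assumption A**:

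1. $P$ is irreducible and aperiodic;
2. $\sum_s\mu_sf(s)=0$;
3. $M$ has nonempty interior.

For a reversible chain the third condition says only that the values of $f$ span $H$ (see Section 2.2).

Let $\lambda(u)$ be the Perron eigenvalue of the matrix $P_{st}(u)=P_{st}e^{\langle f(t),u\rangle}$, and set
$$\Lambda(u)=\log\lambda(u),\qquad I(x)=\sup_u\,[\langle x,u\rangle-\Lambda(u)].$$
Fix a norm $\|\cdot\|$ on $H$. A *level* is a number $\varepsilon$ with $0<\varepsilon\le\max_{x\in M}\|x\|$. Define
$$\Omega_\varepsilon=\{x:\|x\|\ge\varepsilon\},\qquad R(\varepsilon)=\min_{\Omega_\varepsilon}I .$$
The minimizers form the set $D_\varepsilon$ of *dominating points*. A level is *interior* if $D_\varepsilon\subset\operatorname{int}M$. All but finitely many levels are interior (Lemma 6).

A norm is *semialgebraic* if its unit ball is a finite Boolean combination of sets given by polynomial inequalities. Examples are the Euclidean norm, polyhedral norms, the operator norm of matrices, and the $\ell_p$ and Schatten norms with rational $p$.

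The notation $a_N\asymp b_N$ means that $a_N/b_N$ lies between two positive constants for all large $N$.

**Theorem 1** *Let Assumption A hold and let the norm be semialgebraic. There is a finite set $\mathcal E$ such that, for every level $\varepsilon\notin\mathcal E$, the set $D_\varepsilon$ is finite and*
$$\Pr\{\|S_N\|\ge\varepsilon N\}\asymp N^{-1/2}e^{-NR(\varepsilon)} .$$
*If the norm is strictly convex, then $D_\varepsilon$ is finite at every level. The sizes of all these finite sets are bounded by a number that depends only on $n$ and the norm.*

The exceptional set cannot be omitted. To describe what happens on it, call a function $h$ *admissible* if it is real-analytic near $0\in\mathbb R^{m-1}$, vanishes at $0$, and is positive in a punctured neighborhood of $0$. For a small fixed $\delta>0$ put
$$L_N(h)=\int_{|y|\le\delta}e^{-Nh(y)}\,dy .$$

**Theorem 2** *Let the norm be Euclidean and $m\ge2$.*

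*(a) Under Assumption A, at every interior level there is an admissible $h$ such that*
$$\Pr\{|S_N|\ge\varepsilon N\}\asymp N^{(m-2)/2}L_N(h)\,e^{-NR(\varepsilon)} .\tag{1}$$
*Here $h$ is the restriction of $I-R(\varepsilon)$ to the sphere $|x|=\varepsilon$, written in a chart at one of the dominating points. The factor before the exponential has order $N^\alpha(\log N)^k$, where $\alpha$ is rational, $k$ is an integer, and*
$$-\frac12\le\alpha<\frac{m-2}2,\qquad 0\le k\le m-2 .$$

*(b) Conversely, for every admissible $h$ there are a chain and a function satisfying Assumption A, and an interior level, for which (1) holds. The summands can be taken independent.*

**Remarks:**

1. Since $\mathcal E$ is finite, Theorem 1 covers all sufficiently small levels. It needs no reversibility, no non-lattice condition, and no genericity of $P$ or $f$.

2. For $\varepsilon\notin\mathcal E$ the proof gives a single functional $v$ of dual norm one with $\Pr\{\|S_N\|\ge\varepsilon N\}\asymp\Pr\{\langle S_N,v\rangle\ge\varepsilon N\}$. Thus the union over all directions costs a factor that stays bounded as $N$ grows.

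3. In the Euclidean plane, the factors that occur at interior levels are exactly $N^{-1/2},N^{-1/4},N^{-1/6},\dots$ In dimension $m$, the choice $h=|y|^{2j}$ gives $\alpha=\frac{m-2}2-\frac{m-1}{2j}$, which approaches the Gaussian value. In dimension three, $h=y_1^2y_2^2+y_1^6+y_2^6$ gives the factor $\log N$.

4. For $m\ge2$, the finiteness of $D_\varepsilon$ depends on both the finite state space and the algebraic norm. If the summands are uniform on a sphere, the dominating points fill a sphere. If the chain is finite and $I$ is even, a small sublevel set of $I$ is the unit ball of a strictly convex norm with analytic boundary, and $D_1$ is that whole boundary.

5. We do not classify the orders at the finitely many levels that are not interior.

**Example 3** *Walk on a regular polygon*

Take the simple random walk on $\mathbb Z/n\mathbb Z$ with odd $n\ge3$, the function $f(s)=(\cos\frac{2\pi s}n,\sin\frac{2\pi s}n)$, and the Euclidean norm. The Gaussian limit of $S_N/\sqrt N$ is rotation invariant, and its tail is a pure exponential. Nevertheless, at every level $\varepsilon\le\cos(\pi/n)$ there are only finitely many dominating points, and by symmetry their number is a multiple of $n$. At all but finitely many levels, the factor before the exponential has order $N^{-1/2}$.

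**Example 4** *Sampling the vertices of a box*

Let the summands be independent and uniform on $\{\pm2\}\times\{\pm1\}^{m-1}$, with $m\ge2$. Then
$$I(x)=\phi(x_1^2/4)+\sum_{i\ge2}\phi(x_i^2),\qquad \phi(z)=\sum_{j\ge1}\frac{z^j}{2j(2j-1)} .$$
On the sphere $|x|=\varepsilon<2$ this is a function of $(x_2^2,\dots,x_m^2)$ with positive definite Hessian. Its partial derivatives at the origin equal $\frac12-\frac{\operatorname{artanh}(\varepsilon/2)}{4\varepsilon}$. They vanish at the positive root $\varepsilon_*$ of $\varepsilon=2\tanh2\varepsilon$.

At that level the dominating points are $(\pm\varepsilon_*,0,\dots,0)$, and $h(y)$ is comparable to $|y|^4$. By (1), the factor before the exponential has order $N^{(m-3)/4}$. At all other levels near $\varepsilon_*$ it has order $N^{-1/2}$.

Let us place these results among earlier ones. For scalar independent summands the factor $N^{-1/2}$ was found by Bahadur and Rao (1960). Scalar versions for Markov chains are given by Kontoyiannis and Meyn (2003). Sharp asymptotics in several dimensions were developed by Borovkov and Rogozin (1965), Ney (1983), Iltis (1995), and Barbe and Broniatowski (2004). Iltis (2000) treated Markov-additive processes.

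In that theory the power of $N$ is computed from the contact between the boundary of the target set and a level surface of $I$. The number of contact points and the order of contact enter as hypotheses. For the complement of a ball the two surfaces bend the same way, so convexity supplies neither. Theorem 1 shows that on a finite chain the most favorable hypotheses hold automatically outside a finite set of levels. Theorem 2 determines how they can fail at interior levels.

Another line of work seeks bounds that are uniform over chains with a given spectral gap. Kargin (2005) used an averaging device of Prokhorov for this purpose. The published version, Kargin (2007), has a factor $2^{m/2}$ and a smaller rate. Naor, Rao and Regev (2020) removed the dimension, with an unspecified universal constant in the rate. Those bounds do not have the true rate $R(\varepsilon)$ in general. Our estimates have the true rate and the true power, but their constants are not uniform over chains.

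Our use of the theorem of Ax (1971) has a close precedent. Wang applied it in 2026 to prove that certain Gaussian mixtures have finitely many critical points. See Okuno (2026), who describes and extends that argument, and Améndola and Rodriguez (2026). Lemma 8 is an abstract form of the same mechanism. In our notation, mixtures with equal covariances lead to the equation $u=\theta\nabla\Lambda(u)$ with a *given* $\theta$. Here $\theta$ is an unknown Lagrange multiplier, and the equation has whole curves of solutions. The new step is that degenerate contact determines the multiplier algebraically, even for a nonsmooth norm. This yields nondegeneracy as well as finiteness, and it treats all levels at once.

## 2 Proof

### 2.1 Outline

We will show that at an interior level
$$\Pr\{\|S_N\|\ge\varepsilon N\}\asymp N^{m/2}\int e^{-NI(x)}dx,$$
where the integral is over the part of $\Omega_\varepsilon$ near $D_\varepsilon$. If $I$ grows at least quadratically on $\Omega_\varepsilon$ away from each dominating point, the right side has order $N^{-1/2}e^{-NR(\varepsilon)}$.

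Suppose that quadratic growth fails at $x=\nabla\Lambda(u)$. The first-order condition determines the direction of $u$ from $x$. The failure of the second-order condition determines the length of $u$ from $x$ and $\nabla^2\Lambda(u)$. Both $x$ and $\nabla^2\Lambda(u)$ are algebraic functions of the exponentials $e^{\langle f(s),u\rangle}$. So $u$ is an algebraic function of its own exponentials, and Ax's theorem shows that this can happen at only finitely many points.

Assumption A is in force throughout. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 The rate function

We first collect some standard facts. Write $A(u)=\nabla^2\Lambda(u)$.

**Lemma 5**

1. *$\Lambda$ is real-analytic, $\nabla\Lambda(0)=0$, and $A(u)$ is positive definite for every $u$.*
2. *$I$ is finite exactly on $M$ and vanishes only at $0$. The map $\nabla\Lambda$ is an analytic diffeomorphism of $H$ onto $\operatorname{int}M$. Its inverse is $\nabla I$, and $\nabla^2I(\nabla\Lambda(u))=A(u)^{-1}$.*
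3. *If $x\in\partial M$ and $y\in\operatorname{int}M$, then $I(x+t(y-x))<I(x)$ for small $t>0$.*

**Proof:** The Perron eigenvalue is simple, hence analytic. Let $\eta$ be its positive right eigenvector. Then $\nabla\Lambda(u)$ and $A(u)$ are the stationary mean and the asymptotic covariance of $f$ for the chain $\tilde P_{st}=P_{st}(u)\eta_t/(\lambda(u)\eta_s)$. This chain has the same transition graph as $P$.

Given $v$, solve the Poisson equation $\varphi-\tilde P\varphi=\langle f,v\rangle-a$, where $a=\langle\nabla\Lambda(u),v\rangle$. Then $\langle A(u)v,v\rangle$ is the stationary mean square of $\varphi(s_1)-\tilde P\varphi(s_0)$. If it vanishes, then $\langle f(s),v\rangle-a=\varphi(s)-\varphi(t)$ on every edge $(s,t)$. Summing around cycles gives $\langle x,v\rangle=a$ on $M$, so $v=0$. This proves part 1.

Let $p$ be the smallest positive entry of $P$. Every path splits into simple cycles and fewer than $n$ other steps. Also, once on a given cycle, the chain follows it for $N$ steps with probability at least $p^N$. Since $\Lambda(u)=\lim N^{-1}\log\mathrm Ee^{\langle S_N,u\rangle}$, we obtain
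$$\log p\le\Lambda(u)-\max_{x\in M}\langle x,u\rangle\le0 .$$
Hence $I$ is finite exactly on $M$. For $x\in\operatorname{int}M$ the supremum defining $I(x)$ is attained, so $x$ is in the range of $\nabla\Lambda$. By part 1, this map is injective and a local diffeomorphism. Its range is open and $I$ is finite there. The rest of part 2 is Legendre duality.

At $x\in\partial M$ the function $I$ has no subgradient $u$, since that would give $x=\nabla\Lambda(u)$. Its directional derivative toward any interior point is therefore $-\infty$ [Rockafellar (1970), Theorem 23.3]. □

We also use the large deviation upper bound [Dembo and Zeitouni (1998), Theorem 3.1.2]. For closed $F$,
$$\limsup_{N\to\infty} N^{-1}\log\Pr\{S_N/N\in F\}\le-\inf_FI .\tag{2}$$

**Remark:** Let $P$ be reversible, let conditions 1 and 2 of Assumption A hold, and suppose $\langle x,v\rangle=a$ on $M$. Every edge lies on a cycle of length two, so $\langle f,v\rangle-a$ takes opposite values at its ends. The graph is connected and has an odd cycle, so $\langle f,v\rangle\equiv a$, and centering gives $a=0$. Thus condition 3 holds whenever the values of $f$ span $H$.

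### 2.3 Dominating points

The function $I$ is lower semicontinuous, so $D_\varepsilon$ is compact and nonempty. By convexity $I(tx)\le tI(x)$ for $0<t<1$, so every dominating point has $\|x\|=\varepsilon$.

Call $v$ a *norming functional* at $x$ if $\langle x,v\rangle=\|x\|$ and $\langle y,v\rangle\le\|y\|$ for all $y$. For such a $v$,
$$\{y:\langle y,v\rangle\ge\varepsilon\}\subset\Omega_\varepsilon .\tag{3}$$

**Lemma 6** *If $x\in D_\varepsilon\cap\partial M$, then $x$ minimizes the norm on the smallest face of $M$ containing $x$. In particular, there are no more non-interior levels than faces of $M$.*

**Proof:** The point $x$ is in the relative interior of this face. Suppose the face contains a point $z$ with $\|z\|<\varepsilon$, and let $v$ be a norming functional at $x$. For small $t>0$ the point $y_0=x+t(x-z)$ lies in the face, and $\langle y_0,v\rangle>\varepsilon$. Choose $y\in\operatorname{int}M$ so close to $y_0$ that $\langle y,v\rangle>\varepsilon$. By (3), the segment $[x,y]$ lies in $\Omega_\varepsilon$. Part 3 of Lemma 5 now contradicts the minimality of $I(x)$. □

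For interior points we need a notion of curvature that does not require second derivatives of the norm. Suppose the norm is differentiable at $x\ne0$, with gradient $\nu(x)$. For a positive definite matrix $A$, define
$$\kappa(x,A)=\limsup_{\substack{z\to0,\ z\ne0\\ \|x+z\|\ge\|x\|}}\frac{2\max\{0,-\langle z,\nu(x)\rangle\}}{\langle A^{-1}z,z\rangle}\in[0,\infty].$$

**Lemma 7** *Let $x\in D_\varepsilon\cap\operatorname{int}M$ and $u=\nabla I(x)$. Then the norm is differentiable at $x$, and $u=\theta\nu(x)$, where $\theta>0$ and $\theta\kappa(x,A(u))\le1$. If the last inequality is strict, then*
$$I(x+z)-I(x)\ge c\left(|\langle z,u\rangle|+|z|^2\right)\tag{4}$$
*for all sufficiently small $z$ with $x+z\in\Omega_\varepsilon$.*

**Proof:** Let $v$ be any norming functional at $x$. The point $x$ minimizes $I$ on the half-space (3), so $u=\theta v$ with $\theta\ge0$. Since $x\ne0$, we have $u\ne0$, and so $\theta=\langle x,u\rangle/\varepsilon>0$. Thus $v$ is unique. A finite convex function with a unique subgradient at a point is differentiable there, and $v=\nu(x)$.

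Put $A=A(u)$. Taylor's formula gives
$$\frac{2[I(x+z)-I(x)]}{\langle A^{-1}z,z\rangle}=1+\theta\,\frac{2\langle z,\nu(x)\rangle}{\langle A^{-1}z,z\rangle}+o(1).$$
For $x+z\in\Omega_\varepsilon$ the left side is nonnegative, which proves $\theta\kappa\le1$. Its lower limit over these $z$ is at least $1-\theta\kappa$. If this number is positive, then $I(x+z)-I(x)\ge c|z|^2$. Taylor's formula also gives $|\langle z,u\rangle|\le I(x+z)-I(x)+C|z|^2$, and (4) follows. □

An interior dominating point is called *degenerate* if $\theta\kappa=1$. At such a point
$$u=\frac{\nu(\nabla\Lambda(u))}{\kappa(\nabla\Lambda(u),A(u))}.\tag{5}$$
Neither $\varepsilon$ nor $\theta$ appears in this equation.

### 2.4 Finiteness of the set of degenerate points

Call a set *definable* if it is described by a first-order formula over $\mathbb R$ that uses real constants, $+$, $\times$, $<$ and $\exp$. By the Tarski–Seidenberg theorem, formulas without $\exp$ describe semialgebraic sets. A map is semialgebraic if its graph is. We use three known results.

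**(F1)** The members of a definable family of sets have a uniformly bounded, finite number of connected components. This follows from the o-minimality theorem of Wilkie (1996); see van den Dries (1998), Chapter 3.

**(F2)** An infinite definable set contains an injective real-analytic arc. This follows from analytic cell decomposition [van den Dries and Miller (1994)].

**(F3)** Let $y_1,\dots,y_k$, $k\ge1$, be real-analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb R$. This is Theorem 3 of Ax (1971), applied to the field of quotients of analytic functions.

Let $w(u)\in\mathbb R^n$ have coordinates $w_s(u)=e^{\langle f(s),u\rangle}$.

**Lemma 8** *Let $G$ be a semialgebraic map from a subset of $\mathbb R^n$ to $H$. Then the equation $u=G(w(u))$ has finitely many solutions.*

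**Proof:** The graph of each coordinate $G_i$ is a finite union of basic sets of the form
$$\{p_1=\dots=p_a=0,\ q_1>0,\dots,q_b>0\},$$
where the $p_j$ and $q_j$ are polynomials. Suppose there are infinitely many solutions. Then we can select one basic set for each $i$ so that, for infinitely many $u$, each point $(w(u),u_i)$ lies in its selected set. By (F2), this holds along an injective analytic arc $u(t)$. Write $w(t)=w(u(t))$.

Fix $i$ and $t_0$. If all the polynomials $p_j(w(t_0),\cdot)$ of the selected set vanished identically, or if there were none, the set would contain $(w(t_0),y)$ for all $y$ near $u_i(t_0)$. This is impossible for a subset of a graph. So the function $u_i$ is a root of a nonzero polynomial over the field $\mathbb R(w)$ generated by the functions $w_s(t)$.

Among the functions $\langle f(s),u(t)\rangle$ choose a maximal family $y_1,\dots,y_k$ that is linearly independent over $\mathbb Q$ modulo constants. A positive integer power of each $w_s$ is then a constant times a product of integer powers of the $e^{y_j}$. Hence $\mathbb R(u,w)$ is algebraic over $\mathbb R(e^{y_1},\dots,e^{y_k})$, and its transcendence degree is at most $k$.

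This field contains all the $y_j$ and $e^{y_j}$, so (F3) forces $k=0$. Then $w$ is constant along the arc, and so is $u=G(w)$. This contradicts injectivity. □

**Corollary 9** *For a semialgebraic norm there are finitely many degenerate dominating points, counting all levels together.*

**Proof:** For $w\in(0,\infty)^n$ let $\rho(w)$ be the Perron eigenvalue of $P\operatorname{diag}(w)$. It is analytic. It is also semialgebraic, being the largest real root of the characteristic polynomial. Partial derivatives of semialgebraic functions are semialgebraic, and therefore so are
$$X(w)=\frac1{\rho(w)}\sum_sw_s\frac{\partial\rho}{\partial w_s}f(s),\qquad B(w)=\sum_sw_s\frac{\partial X}{\partial w_s}f(s)^{\mathsf T}.$$
By the chain rule, $\nabla\Lambda(u)=X(w(u))$ and $A(u)=B(w(u))$.

The definitions of $\nu$ and $\kappa$ are first-order formulas in the norm, so these maps are semialgebraic too. Define
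$$G(w)=\frac{\nu(X(w))}{\kappa(X(w),B(w))}$$
on the set where the norm is differentiable at $X(w)$, the matrix $B(w)$ is positive definite, and $0<\kappa<\infty$. Equation (5) reads $u=G(w(u))$, and Lemma 8 applies. □

### 2.5 Reduction to an integral

This step uses the classical Fourier method for Markov chains, which goes back to Nagaev (1957). We work with balls of a large fixed radius, so that the lattice structure of $f$ plays no role.

**Lemma 10** *For every compact $V\subset\operatorname{int}M$ there is an $r>0$ such that, uniformly in $x\in V$,*
$$\Pr\{|S_N-Nx|\le r\}\asymp N^{-m/2}e^{-NI(x)} .$$

**Proof:** The vector $u=\nabla I(x)$ ranges over a compact set. The eigenvalue $\lambda(u)$ is simple and strictly exceeds the moduli of the other eigenvalues. Analytic perturbation theory and compactness give $\delta>0$ and $\gamma<1$ such that, uniformly for these $u$ and for $|\xi|\le\delta$,
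$$\mathrm Ee^{\langle S_N,u+i\xi\rangle}=\mu^{(0)}P(u+i\xi)^N\mathbf 1=b(u+i\xi)e^{N\Lambda(u+i\xi)}+O(\gamma^N\lambda(u)^N).$$
Here the scalar product is extended bilinearly, $b$ is continuous, $b(u)>0$, and
$$\Lambda(u+i\xi)=\Lambda(u)+i\langle x,\xi\rangle-\tfrac12\langle A(u)\xi,\xi\rangle+O(|\xi|^3).$$
Decrease $\delta$ so that $\operatorname{Re}\Lambda(u+i\xi)\le\Lambda(u)-c|\xi|^2$.

Put $Z=S_N-Nx$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in $|\xi|\le\delta$. We apply Fourier inversion, rescale $\xi$ by $\sqrt N$, and use $I(x)=\langle x,u\rangle-\Lambda(u)$. The result is
$$N^{m/2}e^{NI(x)}\,\mathrm E\big[e^{\langle Z,u\rangle}\psi(Z)\big]\longrightarrow\frac{b(u)}{\sqrt{(2\pi)^m\det A(u)}}\int\psi,\tag{6}$$
uniformly in $x\in V$.

Choose such a function $\psi_0\ge0$ with $\psi_0(0)>0$, for example by squaring a real Schwartz function with Fourier support in $|\xi|\le\delta/2$. For large $r$, the function $(1-|z|^2/r^2)\psi_0(z)$ has positive integral, and it is at most $C\mathbf 1_{\{|z|\le r\}}$. Fix this $r$. For small $\tau\in(0,1)$, the function $\psi_0(\tau z)$ is at least $c\mathbf 1_{\{|z|\le r\}}$.

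Both functions have Fourier support in $|\xi|\le\delta$, so (6) applies to them. On $\{|Z|\le r\}$ the weight $e^{\langle Z,u\rangle}$ lies between positive constants. This gives the lower and the upper bound. □

**Lemma 11** *Let $\varepsilon$ be an interior level and let $V\subset\operatorname{int}M$ be a compact neighborhood of $D_\varepsilon$. Put $J_N(V)=\int_{V\cap\Omega_\varepsilon}e^{-NI(x)}dx$. Then, for large $N$,*
$$\Pr\{\|S_N\|\ge\varepsilon N\}\asymp N^{m/2}J_N(V)\ge cN^{-1/2}e^{-NR(\varepsilon)} .$$

**Proof:** Take $x\in D_\varepsilon$ and $u=\nabla I(x)$. For large $N$, the slab
$$\{x+z:\ 0\le\langle z,u\rangle\le N^{-1},\ |z|\le N^{-1/2}\}\tag{7}$$
lies in $V\cap\Omega_\varepsilon$, by (3) and Lemma 7. Its volume has order $N^{-(m+1)/2}$, and $I\le R(\varepsilon)+C/N$ on it. This proves the inequality for $J_N(V)$.

The infimum of $I$ on the closed set $\Omega_\varepsilon\setminus\operatorname{int}V$ exceeds $R(\varepsilon)$. Hence the order of $J_N(V)$ does not depend on $V$. By (2), the probability that $S_N/N$ lies in this closed set is $o(N^{m/2}J_N(V))$.

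Choose compact neighborhoods $V_0,V_1,V_2\subset\operatorname{int}M$ of $D_\varepsilon$, each contained in the interior of the next. Take $r$ from Lemma 10 for $V_1$. By Fubini's theorem, uniformly over Borel sets $W\subset V_1$,
$$\mathrm E\operatorname{vol}\{y\in NW:|y-S_N|\le r\}\asymp N^{m/2}\int_We^{-NI(x)}dx .\tag{8}$$
Let $a=\max_{|z|\le r}\|z\|$ and $W_\pm=V_1\cap\Omega_{\varepsilon\pm a/N}$.

For $W_+$, the volume in (8) is bounded, and it vanishes unless $\|S_N\|\ge\varepsilon N$. For $W_-$ and large $N$, it is the full volume of the ball whenever $S_N/N\in V_0\cap\Omega_\varepsilon$.

For large $N$, multiplication by $1+a/(\varepsilon N)$ maps $V_0\cap\Omega_\varepsilon$ into $W_+$, and division by $1-a/(\varepsilon N)$ maps $W_-$ into $V_2\cap\Omega_\varepsilon$. These maps have Jacobians tending to one. They change $NI$ by a bounded amount, because $\nabla I$ is bounded on $V_2$. Therefore
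$$\Pr\{\|S_N\|\ge\varepsilon N\}\ge cN^{m/2}J_N(V_0),\qquad \Pr\{S_N/N\in V_0\cap\Omega_\varepsilon\}\le CN^{m/2}J_N(V_2).$$
Together with the second paragraph of the proof, these bounds give the lemma. □

### 2.6 Proof of Theorem 1

Let $\mathcal E$ consist of the non-interior levels and the levels that have a degenerate dominating point. It is finite by Lemma 6 and Corollary 9.

At any level, (4) shows that a nondegenerate interior dominating point is isolated in $D_\varepsilon$. The set $D_\varepsilon$ is definable, so by (F1) it has finitely many isolated points. With Corollary 9, this shows that $D_\varepsilon\cap\operatorname{int}M$ is always finite. At an interior level there are no other dominating points. A strictly convex norm has only one minimizer on each face of $M$, so for such a norm Lemma 6 makes $D_\varepsilon$ finite at every level.

Now fix $n$ and the norm, and regard $P$, $f$ and $\varepsilon$ as parameters. The sets $D_\varepsilon$ and the sets of degenerate points belong to definable families. By (F1), the finite members of these families have bounded size. The number of faces of $M$ is bounded in terms of $n$, since its vertices are averages over simple cycles. This proves the uniform bounds.

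Let $\varepsilon\notin\mathcal E$, and let $V$ be a union of small balls around the dominating points. By (4),
$$J_N(V)\le e^{-NR(\varepsilon)}\sum_{x\in D_\varepsilon}\int_H e^{-cN(|\langle z,\nabla I(x)\rangle|+|z|^2)}dz\le CN^{-(m+1)/2}e^{-NR(\varepsilon)} .$$
Lemma 11 completes the proof. □

To obtain Remark 2, apply (8) to the slab (7) with its first condition replaced by $r|u|\le N\langle z,u\rangle\le r|u|+1$. The volume in (8) then vanishes unless $\langle S_N,\nu(x)\rangle\ge\varepsilon N$. So this event already has probability at least $cN^{-1/2}e^{-NR(\varepsilon)}$.

### 2.7 Exceptional levels and proof of Theorem 2

From now on the norm is Euclidean and $m\ge2$. For two nonnegative functions, $\asymp$ means that each is at most a constant times the other.

We use the standard asymptotics of Laplace integrals with analytic phase [Arnold, Gusein-Zade and Varchenko (1988), Chapter 7]. For every admissible $h$,
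$$L_N(h)\asymp N^{-\beta}(\log N)^k,\qquad \beta\in\mathbb Q,\quad\beta>0,\quad k\in\{0,\dots,m-2\}.\tag{9}$$
In particular, admissible functions that are comparable near $0$ have integrals of the same order.

**Proof of part (a):** By Theorem 1, $D_\varepsilon$ is finite. So in an analytic chart of the sphere $|y|=\varepsilon$ centered at $x\in D_\varepsilon$, the function $I-R(\varepsilon)$ is an admissible function $h_x$.

Let $V$ consist of the points $ty$, where $y$ runs over small closed caps around the dominating points and $|t-1|\le\delta$. For small $\delta$, the derivative of $I(ty)$ in $t$ lies between positive constants, because $\langle x,\nabla I(x)\rangle>0$ on $D_\varepsilon$. Integrating first in $t$, we get
$$J_N(V)\asymp N^{-1}e^{-NR(\varepsilon)}\sum_{x\in D_\varepsilon}L_N(h_x).$$
By (9), the sum has the order of one of its terms. Lemma 11 now gives (1), with $\alpha=(m-2)/2-\beta$. The lower bound in that lemma gives $\alpha\ge-1/2$. □

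For the converse we prescribe the behavior of $\Lambda$ on the unit sphere. Let $v_0=(0,\dots,0,1)$.

**Lemma 12** *Let $Q\ge0$ be a homogeneous polynomial on $H$ of degree $2d\ge2$. Suppose that $Q(v_0)=0$ and that $Q(v)\ge c\operatorname{dist}(v,\{\pm v_0\})^d$ for $|v|=1$. Then there are $\varepsilon>0$ and a symmetric, finitely supported distribution with nonsingular covariance whose logarithmic Laplace transform $\Lambda$ satisfies*
$$\Lambda(v_0)-\Lambda(v)\asymp Q(v),\qquad|\nabla\Lambda(v)-\varepsilon v|^2\le CQ(v)\qquad(|v|=1).\tag{10}$$

**Proof:** We first construct a density and then discretize it. Let $q_0$ be the probability density proportional to $\exp(-4\sqrt{1+|z|^2})$. Its Laplace transform $\Phi_0$ is radial. Put
$$\varepsilon=\langle\nabla\log\Phi_0(v_0),v_0\rangle>0 .$$
Each partial derivative of $q_0$ is bounded by a constant multiple of $q_0$. Hence $q=q_0-\tau Q(\partial)q_0$ is an even probability density for small $\tau>0$, and $\int e^{3|z|}q<\infty$. Integration by parts shows that its Laplace transform is
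$$\Phi(u)=\Phi_0(u)\,(1-\tau Q(u)),\qquad|u|<4 .$$

The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. So for each $K\ge2$ there is a finitely supported distribution that gives the same integrals as $q$ to the following functions:

- all monomials of degree at most $K$;
- the function $e^{3|z|}$;
- all monomials of degree at most $d$, multiplied by $e^{\pm\langle z,v_0\rangle}$.

Averaging this distribution with its reflection preserves these integrals, so we take it symmetric. Its covariance is that of $q$, which is nonsingular. Let $\Phi_K$ be its Laplace transform.

The first two groups of conditions give, for complex $u$ with $|u|\le2$,
$$|\Phi_K(u)-\Phi(u)|\le2\,(2/3)^K\int e^{3|z|}q(z)\,dz .$$
By Cauchy's inequalities, the derivatives of $\Phi_K-\Phi$ of order $d+1$ tend to zero uniformly on the real unit ball. By the third group of conditions, its derivatives of order at most $d$ vanish at $\pm v_0$. Taylor's formula and the lower bound on $Q$ yield
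$$|\Phi_K(v)-\Phi(v)|+|\nabla\Phi_K(v)-\nabla\Phi(v)|\le\delta_KQ(v)\qquad(|v|=1),$$
where $\delta_K\to0$. For $\Lambda=\log\Phi_K$ and $|v|=1$, it follows that
$$\Lambda(v_0)-\Lambda(v)=-\log(1-\tau Q(v))+O(\delta_KQ(v)),$$
$$\langle\nabla\Lambda(v),v\rangle=\varepsilon-\frac{2d\,\tau Q(v)}{1-\tau Q(v)}+O(\delta_KQ(v)).$$

Fix a large $K$. The first formula gives the first claim in (10). The second shows that the radial component of $\nabla\Lambda(v)-\varepsilon v$ is $O(Q(v))$. Finally, a smooth nonnegative function $F$ on the sphere satisfies $|\nabla F|^2\le CF$. Applied to $F=\Lambda(v_0)-\Lambda$, this bounds the square of the tangential component by $CQ(v)$. □

**Proof of part (b):** By Łojasiewicz's inequality, $h(y)\ge c|y|^d$ near $0$ for some positive integer $d$. Let $T$ be the Taylor polynomial of $h$ of order $d$. Then $T\asymp h$ near $0$. For large $b$, the polynomial $p(y)=T(y)+b|y|^{2d}$ is positive for all $y\ne0$, and it is still comparable to $h$ near $0$.

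The homogeneous polynomial $Q(y,t)=t^{2d}p(y/t)$ satisfies the hypotheses of Lemma 12. On the unit sphere near $\pm v_0$ we have $Q(y,t)\asymp h(y/t)$, and $y/t$ is an analytic chart there.

Take the atoms of the distribution from Lemma 12 as states. Let $P_{st}$ be the mass of $t$, and let $f(s)=s$. Assumption A holds, and $\Lambda$ is the function in (10). By (10), $\nabla\Lambda(\pm v_0)=\pm\varepsilon v_0$. Hence these two points lie in $\operatorname{int}M$, and $I(\pm\varepsilon v_0)=\varepsilon-\Lambda(v_0)$. For every unit vector $v$,
$$I(\varepsilon v)\ge\varepsilon-\Lambda(v)\ge\varepsilon-\Lambda(v_0)+cQ(v).$$
So $\varepsilon$ is an interior level, with $D_\varepsilon=\{\pm\varepsilon v_0\}$ and $R(\varepsilon)=\varepsilon-\Lambda(v_0)$.

For $v$ near $\pm v_0$, expand $I$ at $x'=\nabla\Lambda(v)$, where $I(x')=\langle x',v\rangle-\Lambda(v)$ and $\nabla I(x')=v$. Using (10), we obtain
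$$I(\varepsilon v)\le\varepsilon-\Lambda(v)+C|\varepsilon v-x'|^2\le R(\varepsilon)+CQ(v).$$
Thus $I(\varepsilon v)-R(\varepsilon)\asymp Q(v)$ near $\pm v_0$. At both dominating points, the function $h_x$ from part (a) is therefore comparable to $h$ in the chart $y/t$. This proves (1) for the prescribed $h$. □

## References

Améndola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Arnold, V. I., Gusein-Zade, S. M. and Varchenko, A. N. (1988). *Singularities of Differentiable Maps*, Vol. II. Birkhäuser.

Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93, 252–268.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31, 1015–1027.

Barbe, Ph. and Broniatowski, M. (2004). On sharp large deviations for sums of random vectors and multidimensional Laplace approximation. *Teor. Veroyatn. Primen.* 49, 743–774.

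Borovkov, A. A. and Rogozin, B. A. (1965). On the multi-dimensional central limit theorem. *Theory Probab. Appl.* 10.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 19–56.

Iltis, M. (1995). Sharp asymptotics of large deviations in $\mathbb R^d$. *J. Theoret. Probab.* 8, 501–522.

Iltis, M. (2000). Sharp asymptotics of large deviations for general state-space Markov-additive chains in $\mathbb R^d$. *Statist. Probab. Lett.* 47, 365–380.

Kargin, V. (2005, 2007). A large deviation inequality for vector functions on finite reversible Markov chains. Preprint version, arXiv:math/0508538; published version, *Ann. Appl. Probab.* 17, 1202–1221.

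Kontoyiannis, I. and Meyn, S. P. (2003). Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Probab.* 13, 304–362.

Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* 2, 378–406.

Naor, A., Rao, S. and Regev, O. (2020). Concentration of Markov chains with bounded moments. *Ann. Inst. Henri Poincaré Probab. Stat.* 56. arXiv:1906.07260.

Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\mathbb R^d$. *Ann. Probab.* 11, 158–167.

Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.
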